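# Some Inequalities for the Expected Eigenvalues of a Real Gaussian Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

The expected ordered eigenvalues of a real Gaussian sample covariance matrix are compared, in every dimension $p$, with the fractiles of the corresponding limit distribution. When the sample size tends to infinity, the standardized matrix becomes a Gaussian orthogonal matrix plus a fixed symmetric matrix. In this case it is shown that the expected sum of the $m$ largest eigenvalues is never smaller than the value predicted by the limit distribution. There is no error term and no condition on the fixed matrix. For a finite sample size $n\geqslant p$, and independent normal observations with unit variances and arbitrary means, the same inequality holds up to an error $Cp^{1/2}n^{-3/2}$, with $C$ an absolute constant. The proofs rest on a polygon inequality which holds because $m$ is an integer.

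AMS 2020 subject classifications: Primary 60B20, 60E15; Secondary 62H25, 46L54.

Key words and phrases: Ordered eigenvalues, fractiles, majorization, noncentral Wishart matrix, free convolution.

## 1. INTRODUCTION

Let $\mathbf X$ be a $p\times n$ matrix of independent real $N(0;1)$ variables, $p\leqslant n$, and let $\mathbf M$ be a fixed real $p\times n$ matrix. Set

$$\mathbf S=(\mathbf M+\mathbf X)(\mathbf M+\mathbf X)^T,\qquad y=p/n. \tag{1.1}$$

Further, let $\mathbf Z_p$ be a real symmetric $p\times p$ matrix whose elements on and above the diagonal are independent, with

$$Z_{rr}\in N(0;2),\qquad Z_{rs}\in N(0;1)\quad\text{for } r<s. \tag{1.2}$$

If a normal population has covariance matrix $\mathbf I_p+\mathbf A/\sqrt n$, then $\sqrt n$ times the difference between the sample covariance matrix and $\mathbf I_p$ converges in distribution to $\mathbf A+\mathbf Z_p$ (cf. Anderson [1]). We call $\mathbf A+\mathbf Z_p$ the *limit matrix*.

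For $\mathbf M=\mathbf 0$, Jonsson [14, Theorem 2.4] proved that the fractiles of the eigenvalues of $\mathbf S/n$ converge to those of the distribution of Marčenko and Pastur [17]. For one statistic, the log sum of all the eigenvalues, he also bounded the expected value for all $p<n$ [14, Theorem 5.2]. This suggests a question about the fractiles themselves. For finite $p$, do the expected ordered eigenvalues deviate from the limiting fractiles in a definite direction?

To make this precise, let $\mu$ be a measure of total mass $p$, and let $\xi_\rho$ be the $\rho$th fractile of $\mu/p$. Set

$$\bar\xi_j=p\int_{1-j/p}^{1-(j-1)/p}\xi_\rho\,d\rho,\qquad T_m(\mu)=\bar\xi_1+\cdots+\bar\xi_m. \tag{1.3}$$

When $\mu/p$ is the limit distribution, $\bar\xi_j$ is its prediction for the $j$th largest eigenvalue. These are the numbers which Ledoit and Wolf [16] fit to an observed spectrum.

We shall show that the expected eigenvalues are more spread out than the prediction. For the limit matrix they majorize $\bar\xi_1,\ldots,\bar\xi_p$, for every $p$ and every $\mathbf A$ (Theorem 2.1). For $\mathbf S/n$ each partial sum obeys the same inequality up to $C\sqrt y/n$, whatever $\mathbf M$ is (Theorem 3.1). For comparison, the average distance between two neighbouring eigenvalues is about $4\sqrt y/p$ when $\mathbf M=\mathbf 0$. We have not been able to remove this error term, and for finite $n$ we do not treat a general population covariance matrix.

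The earlier comparisons known to us are of three kinds. First, the rigidity theorems of Erdős, Yau and Yin [12] and of Pillai and Yin [19] place each eigenvalue of a large undeformed matrix within $p^\varepsilon$ spacings of its fractile. Ding and Yang [9] treat model (1.1) near a regular edge. Such results allow non-normal variables, but do not give the sign of the deviation. Second, Gaussian comparison theorems bound the expected largest eigenvalue or singular value from *above* in terms of the edge of the limit distribution; see Davidson and Szarek [8] and Collins and Yamagishi [7]. Bounds in both directions, with error terms, are due to Bandeira, Cipolloni, Schröder and van Handel [3]. Third, exact inequalities are known for special averages over the whole spectrum when $\mathbf M=\mathbf 0$; see Hutník [13].

Interpolation between a Gaussian matrix and its free limit is not new. It was used by Collins, Guionnet and Parraud [6] and by Bandeira, Boedihardjo and van Handel [2], and Wang, Lau and Zhou [20] follow a free quantity along a random walk. In those papers the derivative along the interpolation is estimated in size. Here it is computed exactly, and its sign is obtained from the fact that $m$ is an integer.

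*Notations.* Eigenvalues are arranged in decreasing order. For $a=(a_1,\ldots,a_p)$ we set $g_j(\zeta)=1/(\zeta-a_j)$, $G_0=\sum_j g_j$ and $\partial_i=\partial/\partial a_i$. For $\omega=u+iv$, $v>0$, and real $c$ we write

$$\omega-c=\ell_ce^{i\theta_c},\qquad 0<\theta_c<\pi,\qquad s_c=\sin\theta_c=v/\ell_c.$$

A subscript $j$ refers to $c=a_j$. Integrals $\int_\omega^\infty$ are taken in the upper half-plane. Finally,

$$\psi(\theta)=\theta-\sin\theta\cos\theta,\qquad H(\theta)=\frac{3\psi(\theta)}{2\sin^3\theta}\quad(|\theta|<\pi).$$

## 2. Sums of Eigenvalues of the Limit Matrix

Let $\mathbf A$ have eigenvalues $a_1,\ldots,a_p$. According to Pastur [18], the eigenvalue distribution of $\mathbf A\otimes\mathbf I_k+\sqrt{t/k}\,\mathbf Z_{kp}$ converges, as $k\to\infty$, to $\mu_{t,a}/p$, where $G(z)=\int(z-\lambda)^{-1}\mu_{t,a}(d\lambda)$ satisfies

$$G(z)=G_0(z-tG(z)),\qquad \operatorname{Im}z>0. \tag{2.1}$$

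This is the free convolution of the eigenvalue distribution of $\mathbf A$ with a semi-circle distribution of variance $pt$. By Weyl's inequality its fractiles are continuous in $(t,a)$, uniformly in $\rho$, and differ from those of $\mathbf A$ by at most $2\sqrt{pt}$.

**THEOREM 2.1.** *Let $\mathbf A$ be any real symmetric $p\times p$ matrix, and let $\lambda_1\geqslant\cdots\geqslant\lambda_p$ be the eigenvalues of $\mathbf A+\mathbf Z_p$. Then, under condition* (1.2),

$$E(\lambda_1+\cdots+\lambda_m)\geqslant T_m(\mu_{1,a}),\qquad m=1,2,\ldots,p,$$

*with equality for $m=p$.*

*Remark 2.1.* In other words, $(E\lambda_1,\ldots,E\lambda_p)$ majorizes $(\bar\xi_1,\ldots,\bar\xi_p)$. By Jensen's inequality it follows that

$$E\Phi(\lambda_1,\ldots,\lambda_p)\geqslant\Phi(\bar\xi_1,\ldots,\bar\xi_p)$$

for every convex symmetric function $\Phi$. In particular, $E\lambda_1\geqslant\bar\xi_1$ and $E\lambda_p\leqslant\bar\xi_p$.

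**EXAMPLE 2.1.** For $\mathbf A=\mathbf 0$ the theorem reads

$$E(\lambda_1+\cdots+\lambda_m)\geqslant\frac{4p^{3/2}}{3\pi}\sin^3\theta,\qquad\text{where }\psi(\theta)=\frac{\pi m}{p}.$$

If $p=2$ and $m=1$, the left member is $\sqrt{\pi/2}=1.253$ and the bound is $1.200$. The complex Gaussian matrix with the same limit distribution has $E\lambda_1=2/\sqrt\pi=1.128$. Thus the theorem is false in the complex case.

*Proof of Theorem 2.1.* For $m=p$ both members equal $\sum a_j$, so let $1\leqslant m\leqslant p-1$. We have

$$T_m(\mu)=\min_x\Big\{mx+\int(\lambda-x)_+\,\mu(d\lambda)\Big\}.$$

To obtain a smooth function, set

$$L(z)=\int\log(z-\lambda)\,\mu(d\lambda),\qquad U(z)=\int(\lambda-z)\log(z-\lambda)\,\mu(d\lambda),$$

$$T^\eta=\min_x\{mx+\pi^{-1}\operatorname{Im}U(x+i\eta)\},\qquad\eta>0.$$

Since $U'=-L-p$ and $L'=G$, the function in braces is strictly convex. Its minimum is attained at the point $z=x+i\eta$ where

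$$\operatorname{Im}L(z)=\pi m. \tag{2.2}$$

This $x$ lies within $p\eta$ of the convex hull of the support. Hence $T^\eta\to T_m(\mu)$ as $\eta\to0$, uniformly over measures supported in a fixed interval.

Now take $\mu=\mu_{t,a}$, $t>0$, and set $\omega(z)=z-tG(z)$. Then $\operatorname{Im}\omega>0$ and

$$z=h(\omega),\qquad\text{where } h(\zeta)=\zeta+tG_0(\zeta).$$

In particular $h'(\omega)\neq0$. As $G_0(\zeta)=\operatorname{trace}(\zeta-\mathbf A)^{-1}$, the implicit function theorem shows that $\omega$, and then $T^\eta$, are smooth functions of $(t,\mathbf A)$.

Let $\mathbf Z(s)$ be the matrix Brownian motion for which $\mathbf Z(1)$ is distributed as $\mathbf Z_p$. On functions of distinct eigenvalues its generator is (Dyson [11])

$$\mathcal A=\sum_i\partial_i^2+\sum_{i\neq j}\frac1{a_i-a_j}\,\partial_i.$$

**LEMMA 2.1.** *At the point $\omega=\omega(z)$ determined by* (2.2),

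$$2\pi(\mathcal A-\partial_t)T^\eta=\sum_i(I_i+2J_i-2N_i), \tag{2.3}$$

*where, with $\chi=t$,*

$$I_i=-\operatorname{Im}\int_\omega^\infty g_i^2\,dh,\qquad J_i=-\operatorname{Im}\int_\omega^\infty\chi g_i^4\,d\zeta,\qquad N_i=\frac{(\operatorname{Im}g_i(\omega))^2}{|\operatorname{Im}G(z)|}. \tag{2.4}$$

*Moreover, $I_i\geqslant0$.*

*Proof.* The expression $\sum_j\log(\zeta-a_j)+(z-\zeta)^2/2t$ is stationary at $\zeta=\omega$. Its value there has derivative $G$ with respect to $z$, and equals $p\log z+o(1)$ at infinity. Thus

$$L=\sum_j\log(\omega-a_j)+\tfrac12tG^2,\qquad\partial_iL=-g_i,\qquad\partial_tL=-\tfrac12G^2, \tag{2.5}$$

with $g_i$ evaluated at $\omega$. From $z=h(\omega)$ we get $\partial_i\omega=-\chi g_i^2\omega'$, so that $\partial_i^2L=-g_i^2-\chi g_i^4\omega'$. Since $g_i-g_j=(a_i-a_j)g_ig_j$, it follows that

$$(\mathcal A-\partial_t)L=-\tfrac12\sum_i(g_i^2+2\chi g_i^4\omega').$$

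At infinity $U=-pz\log z+m_1(1+\log z)+O(1/z)$. The first moment $m_1$ is annihilated by $\mathcal A-\partial_t$, and the remainder is analytic in $1/z$ and smooth in $(t,a)$. Therefore $(\mathcal A-\partial_t)U=\int_z^\infty(\mathcal A-\partial_t)L\,dz$, which gives the terms $I_i$ and $J_i$.

Minimizing $F=mx+\pi^{-1}\operatorname{Im}U$ over $x$ leaves the first derivatives unchanged. It reduces $\partial_i^2F$ by $(\partial_i\partial_xF)^2/\partial_x^2F=N_i/\pi$. This proves (2.3).

Finally, $z\mapsto g_i(\omega(z))$ has negative imaginary part and behaves as $1/z$ at infinity. It is therefore the Cauchy transform of a probability measure. Hence $\int_\omega^\infty g_i^2\,dh$ is an average of the numbers

$$\int_z^\infty\frac{d\zeta}{(\zeta-\lambda)(\zeta-\lambda')}=\int_0^1\frac{d\sigma}{z-\sigma\lambda-(1-\sigma)\lambda'},$$

all of which have negative imaginary part. ∎

The integrals $I_i$ will be computed by means of the real-linear functional

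$$\mathcal K_i[f]=-\operatorname{Im}\int_\omega^\infty g_i^2\,df-\frac{\operatorname{Im}f(\omega)}{\ell_i^2}.$$

It vanishes when $f$ is a real affine function, and $I_i=\mathcal K_i[h]$ when $h(\omega)$ is real.

**LEMMA 2.2.** *For real $c$,*

$$K_i(c):=\mathcal K_i\Big[\frac1{\zeta-c}\Big]=\frac{4v^3}{3\ell_i^3\ell_c^3}\,H(\theta_c-\theta_i).$$

*The function $H$ is even and strictly increasing on $[0,\pi)$, with $H(\delta)=1+\frac3{10}\delta^2+O(\delta^4)$ and $H(\pi/2)=3\pi/4$.*

*Proof.* By continuity we may assume that $\Delta=c-a_i\neq0$. Set $\delta=\theta_c-\theta_i$. Partial fractions give

$$K_i(c)=\frac{2\delta}{\Delta^3}-\frac{v(\ell_i^2+\ell_c^2-\Delta^2)}{\ell_i^2\ell_c^2\Delta^2}.$$

In the triangle with vertices $a_i,c,\omega$ we have $\ell_i^2+\ell_c^2-\Delta^2=2\ell_i\ell_c\cos\delta$ and $v\Delta=\ell_i\ell_c\sin\delta$. Thus $K_i(c)=2\psi(\delta)/\Delta^3$, which is the stated formula.

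On $(0,\pi/2)$ the ratio of the derivatives of $3\psi$ and $2\sin^3$ is the increasing function $1/\cos$, so $H$ increases there. On $[\pi/2,\pi)$ the numerator increases and the denominator decreases. The remaining statements follow by direct calculation. ∎

**LEMMA 2.3.** *Define $\Psi$ on the real line by $\Psi(\psi(\theta))=|\sin\theta|^3$. Then $\Psi$ is even, $\pi$-periodic, concave on $[0,\pi]$, and subadditive. In particular, if $\sum_j\psi(\theta_j)$ is a multiple of $\pi$, then*

$$s_i^3\leqslant\sum_{j\neq i}s_j^3\qquad\text{for every } i. \tag{2.6}$$

*Proof.* The function $\psi$ is odd and strictly increasing, and $\psi(\theta+\pi)=\psi(\theta)+\pi$. For $0<\theta<\pi$ we have $\Psi'(\psi(\theta))=\frac32\cos\theta$, which is decreasing. Thus $\Psi(x)$ is an increasing concave function of the distance from $x$ to $\pi\mathbb Z$, and vanishes at distance zero. Such a function is subadditive. Since $\Psi(\psi(\theta_i))=\Psi(\sum_{j\neq i}\psi(\theta_j))$, (2.6) follows. ∎

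We now show that, for fixed $t_0>0$ and $R$,

$$\liminf_{\eta\to0}\ \inf_{t_0\leqslant t\leqslant1,\ \|\mathbf A\|\leqslant R}(\mathcal A-\partial_t)T^\eta\geqslant0. \tag{2.7}$$

By continuity it suffices to consider matrices with distinct eigenvalues. Take any sequence of points $(t,a)$ in this range, with $\eta\to0$. Since $\eta=v(1-t\sum\ell_j^{-2})>0$, we have $\ell_j^2\geqslant t$. Hence $\omega$ is bounded, and we may assume that $(t,a,\omega)$ converges.

(i) The case $v\to0$. Then $J_i=-\frac t3\operatorname{Im}g_i^3\to0$ and $N_i\leqslant v/\ell_i^2\to0$. As $I_i\geqslant0$, the lower limit of (2.3) is non-negative.

(ii) The case $\lim v>0$. The quantities (2.4) and (2.5) are continuous in $(t,a,\omega)$, and we evaluate them at the limit. There $h(\omega)$ is real, i.e., $t\operatorname{Im}G=-v$. Set $K_{ij}=K_i(a_j)$. Then

$$I_i=t\sum_jK_{ij},\qquad J_i=\frac{t\sin3\theta_i}{3\ell_i^3},\qquad N_i=\frac{ts_i}{\ell_i^3},\qquad J_i-N_i=-tK_{ii}.$$

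Since $v\operatorname{Re}G=\sum\sin\theta_j\cos\theta_j$, (2.2) and (2.5) give $\sum\psi(\theta_j)=\pi m$. By Lemmas 2.2 and 2.3,

$$I_i+2J_i-2N_i=t\Big(\sum_{j\neq i}K_{ij}-K_{ii}\Big)\geqslant\frac{4t}{3\ell_i^3}\Big(\sum_{j\neq i}s_j^3-s_i^3\Big)\geqslant0.$$

This proves (2.7).

Let $\sigma$ be the smaller of $1-t_0$ and the first time that $\|\mathbf A+\mathbf Z(s)\|\geqslant R$. Itô's formula and (2.7) give

$$E\,T^\eta(1-\sigma,\mathbf A+\mathbf Z(\sigma))\geqslant T^\eta(1,\mathbf A)-o(1),\qquad\eta\to0.$$

First let $\eta\to0$, and then let $R\to\infty$ and $t_0\to0$. Dominated convergence applies, since $|T_m(\mu_{t,a})|\leqslant p(\max|a_j|+2\sqrt p)$. As $T_m(\mu_{0,a})$ is the sum of the $m$ largest $a_j$, Theorem 2.1 follows. ∎

When the eigenvalues of $\mathbf A$ fall into two separated groups, the bound is the second-order perturbation formula, the counterpart of Lawley's [15] expansion for the bias of sample eigenvalues.

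**COROLLARY 2.1.** *Suppose that $\sum_j(x-a_j)^{-2}<1$ for some $x$ in $(a_{m+1},a_m)$. Then*

$$E(\lambda_1+\cdots+\lambda_m)\geqslant\sum_{i\leqslant m}a_i+\sum_{i\leqslant m<j}\frac1{a_i-a_j}.$$

*Proof.* Take $t=1$. By Biane [4], $h$ maps $\{\operatorname{Im}\zeta>0,\ \sum|\zeta-a_j|^{-2}<1\}$ conformally onto the upper half-plane, with inverse $\omega$. Close the vertical line through $x$ by a large half-circle on the right. The image of this contour under $h$ avoids the support of $\mu_{1,a}$ and surrounds its upper part. The mass and the first moment of that part are the sums of the residues at $a_1,\ldots,a_m$ of $G_0h'$ and $hG_0h'$, respectively. The first sum is $m$, and the second is the stated bound. ∎

### A Note on the Variance of the Semi-Circle

The measure $\mu_{1,a}$ in Theorem 2.1 cannot be replaced by $\mu_{t,a}$ for any $t>1$. For $p=2$, $a_1=-a_2=c$ and $c$ large, the same residue calculation gives $T_1(\mu_{t,a})=c+t/2c$, while $E\lambda_1=c+1/2c+o(1/c)$.

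## 3. Sums of Eigenvalues for a Finite Sample Size

In this section $a_1,\ldots,a_p\geqslant0$ are the eigenvalues of $\mathbf M\mathbf M^T$, and $\nu=n-p$. Let $\mathbf X_k$ be a $kp\times kn$ matrix of independent $N(0;1)$ variables. According to Dozier and Silverstein [10], the distribution of the squared singular values of $\mathbf M\otimes\mathbf I_k+\sqrt{t/k}\,\mathbf X_k$ converges as $k\to\infty$. We now denote this limit by $\mu_{t,a}/p$. The Cauchy transform $G$ of $\mu_{t,a}$ satisfies

$$G=\sum_j\frac1{z(1-tG)-\nu t-a_j/(1-tG)},\qquad\operatorname{Im}z>0. \tag{3.1}$$

By Weyl's inequality for singular values, the fractiles are again continuous in $(t,a)$, $t\geqslant0$, uniformly in $\rho$.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Under condition* (1.1), *for all $p\leqslant n$ and all $\mathbf M$, the eigenvalues $\lambda_1\geqslant\cdots\geqslant\lambda_p$ of $\mathbf S/n$ satisfy*

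$$E(\lambda_1+\cdots+\lambda_m)\geqslant\frac1nT_m(\mu_{1,a})-\frac{C\sqrt y}n,\qquad m=1,2,\ldots,p.$$

**COROLLARY 3.1.** *Let $\mathbf M=\mathbf 0$, and write the $(1-m/p)$th fractile of the Marčenko–Pastur distribution with parameter $y$ as $1+y+2\sqrt y\cos\theta$, $0\leqslant\theta\leqslant\pi$. Then*

$$E\,\frac{\lambda_1+\cdots+\lambda_m}{\lambda_1+\cdots+\lambda_p}\geqslant\frac{\theta-\sin\theta\cos\theta}{\pi}-\frac{C\sqrt y}{np}.$$

*Proof.* If $f_y$ is the Marčenko–Pastur density, then $xf_y(x)$ is a semi-circle density [14, Remark 2.1]. Hence $T_m(\mu_{1,0})/n=p\psi(\theta)/\pi$. Further, $\operatorname{trace}\mathbf S$ has mean $np$ and is independent of $\mathbf S/\operatorname{trace}\mathbf S$. ∎

*Proof of Theorem 3.1.* The first moment of $\mu_{t,a}$ is $\sum a_j+npt$, which settles the case $m=p$. Let $m<p$, and define $L$, $U$ and $T^\eta$ as in Section 2.

Set $\omega=z(1-tG)^2-\nu t(1-tG)$. By (3.1), $1/G_0(\omega)=1/G-t$, so $\operatorname{Im}\omega>0$. With

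$$b=1+tG_0,\qquad h=\zeta b^2+\nu tb,\qquad\chi=2t\zeta b+\nu t^2,$$

we have $z=h(\omega)$ and $G=G_0(\omega)/b(\omega)$. As before, $T^\eta$ is a smooth function of $(t,\mathbf M)$. Using $h'=b^2+\chi G_0'$ and $\partial_ih=\chi g_i^2$, one verifies by differentiation that

$$L=\sum_j\log(\omega-a_j)+t(\nu G_0+\omega G_0^2)-\nu\log b, \tag{3.2}$$

$$\partial_iL=-g_i,\qquad\partial_tL=-\nu G_0-\omega G_0^2,\qquad\partial_i\omega=-\chi g_i^2\omega'.$$

On functions of distinct positive $a_j$, the generator of the $p\times n$ matrix Brownian motion is (Bru [5])

$$\mathcal A=\sum_i2a_i\partial_i^2+\sum_i\Big(n+\sum_{j\neq i}\frac{a_i+a_j}{a_i-a_j}\Big)\partial_i.$$

Since $\sum a_ig_i=\omega G_0-p$, its first-order part sends $L$ to $\sum a_ig_i^2-\nu G_0-\omega G_0^2$. Thus

$$(\mathcal A-\partial_t)L=-\sum_ia_i(g_i^2+2\chi g_i^4\omega').$$

The rest of the proof of Lemma 2.1 is unchanged. It gives $I_i\geqslant0$ and

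$$\pi(\mathcal A-\partial_t)T^\eta=\sum_ia_i(I_i+2J_i-2N_i), \tag{3.3}$$

where (2.4) is read with the present $h$ and $\chi$.

We shall prove (2.7) with $\mathbf M$ in place of $\mathbf A$ and with $-C\sqrt y$ as right member. The theorem then follows from Itô's formula as before, with the bound $0\leqslant T_m\leqslant\sum a_j+npt$ for dominated convergence.

Set $r=|\omega|$, and define real numbers $\kappa$ and $\beta$ by

$$\kappa=t\sum_j\ell_j^{-2},\qquad t\sum_j(a_j+\beta)\ell_j^{-2}=1. \tag{3.4}$$

Then

$$b(\omega)=\kappa(\beta+\bar\omega),\qquad\operatorname{Im}z=\kappa v\{\kappa(\beta^2-r^2)-\nu t\}. \tag{3.5}$$

Hence $\beta^2>r^2$ for all $z$ in the upper half-plane. As $\beta$ is continuous in $z$ and positive for large $z$, we have $\beta>r$. Consequently $\ell_j^2\geqslant t(a_j+\beta)\geqslant t\ell_j$, i.e., $\ell_j\geqslant t$.

The sum of the $J$-terms can be integrated. Set $Q_k=\sum a_jg_j^k$. Then $\chi=2t\zeta+(n+p)t^2+2t^2Q_1$, and the derivative of $\chi Q_3+tQ_2-\frac12t^2Q_2^2$ is $-3\chi Q_4$. Therefore

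$$\sum_ia_iJ_i=-\tfrac13\operatorname{Im}\{\chi Q_3+tQ_2-\tfrac12t^2Q_2^2\}(\omega). \tag{3.6}$$

Take a sequence as in the proof of (2.7). The points $\omega$ are bounded, since $h(\zeta)\sim\zeta$ at infinity, so we may assume that $(t,a,\omega)$ converges. If $v\to0$, then (3.6) tends to zero, and so does $N_i\leqslant v|b|^2/\ell_i^2$. The lower limit of (3.3) is then non-negative.

It remains to estimate (3.3) at a limit point where

$$v>0,\qquad\beta\geqslant r,\qquad\kappa(\beta^2-r^2)=\nu t,\qquad\operatorname{Im}L=\pi m,\qquad I_i\geqslant0. \tag{3.7}$$

Some further notation is needed. Set

$$Y(c)=\beta^2+2\beta c+r^2,\qquad e=v(\beta-u)-(\beta^2-r^2)\arg(\beta+\omega).$$

Fix $i$, and divide $\omega$, $\beta$, $t$ and all the $a_j$ by $\ell_i$, so that $\ell_i=1$. In these units set

$$H_c=H(\theta_c-\theta_i),\qquad P(c)=\ell_cH_c,\qquad w_j=\ell_j^{-2},\qquad w=\sum_jw_j,$$

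$$V_j=\frac{Y_jH_j}{\ell_j},\qquad R_k=\frac{2a_k(2u-a_i-a_k)}{1+\ell_k^2}.$$

Let $P_{jk}$ be the value at $c=0$ of the secant of $P$ through $a_j$ and $a_k$, or of the tangent if $a_j=a_k$. Define

$$D_i=\sum_jw_jV_j-\frac1w\sum_{j,k}w_jw_kP_{jk}-2Y_i+\frac1w\sum_kw_kR_k. \tag{3.8}$$

**LEMMA 3.1.** *Under conditions* (3.7), *in the original units,*

$$\sum_j\{\psi(\theta_j)-e\ell_j^{-2}\}=\pi m, \tag{3.9}$$

$$\sum_ia_i(I_i+2J_i-2N_i)=\frac43\kappa v\sum_i\frac{ta_i}{\ell_i^2}\,s_i^2D_i. \tag{3.10}$$

*The first two terms of* (3.8) *together are a positive multiple of $I_i$.*

*Proof.* We have $t^2(\nu G_0+\omega G_0^2)=z-\nu t-2\omega b+\omega$. By (3.5) its imaginary part is $v(1-2\kappa\beta)$. Also $t\sum\sin\theta_j\cos\theta_j=v(\kappa(\beta+u)-1)$. Insertion in (3.2) gives (3.9).

Next,

$$h=\zeta+\nu t+\sum_j(2t\zeta+\nu t^2)g_j+t^2\sum_{j,k}\zeta g_jg_k.$$

Here $\zeta g_jg_k$ is a divided difference, with respect to $c$, of $c/(\zeta-c)$. Hence

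$$I_i=\sum_j(2ta_j+\nu t^2)K_{ij}+t^2\sum_{j,k}\frac{a_kK_{ik}-a_jK_{ij}}{a_k-a_j},$$

where quotients with $a_j=a_k$ are read as limits. By (3.4) and (3.7),

$$2ta_j+\nu t^2=t^2\sum_k\{Y_j+2(a_ja_k-r^2)\}\ell_k^{-2}.$$

Symmetrize in $j$ and $k$, and use the identity $a_j\ell_k^2-a_k\ell_j^2=(a_k-a_j)(a_ja_k-r^2)$. The result is

$$I_i=t\kappa\sum_jY_jK_{ij}-t^2\sum_{j,k}\frac1{\ell_j^2\ell_k^2}\cdot\frac{a_k\ell_j^4K_{ij}-a_j\ell_k^4K_{ik}}{a_k-a_j}.$$

By Lemma 2.2 this is $t\kappa K_{ii}\ell_i^2$ times the first two terms of (3.8).

To evaluate (3.6) we use

$$\chi(\omega)=t\kappa Y(\omega),\qquad Y(\omega)g_i^3=Y_ig_i^3+2\beta g_i^2,\qquad t\operatorname{Re}Q_2=1-\kappa\beta-2tv^2\sum_ka_k\ell_k^{-4},$$

$$-\operatorname{Im}g_i^2=2v(u-a_i)\ell_i^{-4},\qquad-\operatorname{Im}g_i^3=3v\ell_i^{-4}-3K_{ii}.$$

Together with $N_i=t\kappa Y(u)v\ell_i^{-4}$, these give

$$2\sum_ia_i(J_i-N_i)=-2t\kappa\sum_ia_iY_iK_{ii}+\frac43t^2v^3\sum_{i,k}a_ia_k\frac{2u-a_i-a_k}{\ell_i^4\ell_k^4}.$$

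The last sum is symmetric, so it is unchanged if its terms are multiplied by $2\ell_k^2/(\ell_i^2+\ell_k^2)$. After this, the terms with index $i$ are $a_it\kappa K_{ii}\ell_i^2$ times the last two terms of (3.8). This proves (3.10). ∎

The next lemma is a stable form of the polygon inequality (2.6). Note that condition (3.9) does not depend on the unit of length.

**LEMMA 3.2.** *Under conditions* (3.7), *$D_i\geqslant-C_0$ for an absolute constant $C_0$.*

*Proof.* We use the units in which $\ell_i=1$, and write $s=s_i=v$. Then $-1\leqslant u\leqslant r\leqslant\beta$ and $r=u+O(1)$. Since $a_k\leqslant r+\ell_k$, we have $R_k=O(1+\beta)$. By Lemma 3.1 and $I_i\geqslant0$, $D_i$ is therefore bounded below as long as $\beta$ is bounded.

If the lemma is false, there is thus a sequence of configurations, with $p$, $n$ and $m$ allowed to vary, along which $\beta\to\infty$ and $D_i\to-\infty$. The symbols $o$ and $O$ refer to this sequence and are uniform in the indices.

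(1) *Preliminary estimates.* Write $Y=Y(u)$, which is of order $\beta^2$, and set $\tau=(2\beta+u)/(\beta+u)^2$. Expansion of the arctangent gives

$$e=\tfrac23s^3\tau(1+o(1)).$$

We have $Y_j\geqslant\beta^2+r^2\geqslant Y/2$ and $Y_j\geqslant2\beta(r+a_j)\geqslant2\beta\ell_j$. Hence

$$V_j\geqslant H_j\max(Y/2\ell_j,\ 2\beta). \tag{3.11}$$

Further, $H'(\delta)/H(\delta)=O(1/(\pi-|\delta|))$, $\pi-|\theta_c-\theta_i|\geqslant s+s_c$ and $d\theta_c/dc=v/\ell_c^2$. It follows that

$$\frac d{dc}\log H_c=O\Big(\frac1{\ell_c(1+\ell_c)}\Big),\qquad P'(c)=O(H_c). \tag{3.12}$$

The limits of $H_c$ at $-\infty$ and $+\infty$ are $H_-=H(\theta_i)$ and $H_+=H(\pi-\theta_i)$. They satisfy

$$H_\pm\geqslant1,\qquad H_-H_+\geqslant3\pi/4,\qquad P_0:=P(0)\leqslant rH_-. \tag{3.13}$$

The function $P$ is convex. Indeed, $P''=(H+H'')s_c^2/\ell_c$, and

$$H(\delta)+H''(\delta)=\frac{3\{2\delta(2+\cos2\delta)-3\sin2\delta\}}{\sin^5\delta}\geqslant0,$$

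because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. As all $a_j\geqslant0$, convexity gives

$$P_{jk}\leqslant P_{jj}\leqslant P_0\qquad\text{if } a_j\leqslant a_k. \tag{3.14}$$

If $a_j\geqslant u+1$, then $H_c$ is increasing at $a_j$, so

$$P_{jj}\leqslant H_j\{v^2-u(a_j-u)\}/\ell_j\leqslant2H_j. \tag{3.15}$$

By (3.12) there is an absolute constant $c_0$ such that $H_c/\ell_c$ increases for $c\leqslant u-c_0$. Since $Y_j\geqslant2r^2$, we get $V_j\geqslant2P_0$ when $a_j\leqslant u-c_0$.

Let $\mathcal L$ be any set of such indices, and write $w_{\mathcal L}=\sum_{\mathcal L}w_j$, and similarly for other sets. Use $P_{jk}\leqslant P_0$ whenever $j$ or $k$ belongs to $\mathcal L$. This gives

$$D_i\geqslant\sum_{j\notin\mathcal L}w_jV_j-2Y_i+\Lambda-\frac1w\sum_{j,k\notin\mathcal L}w_jw_kP_{jk}+\frac1w\sum_kw_kR_k, \tag{3.16}$$

where

$$\Lambda=\sum_{\mathcal L}w_j(V_j-2P_0)+\frac{P_0w_{\mathcal L}^2}w\geqslant\max\Big(0,\ \sum_{\mathcal L}w_jV_j-P_0w\Big). \tag{3.17}$$

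(2) *The distant points are negligible.* Let $\mathcal L$ and $\mathcal R$ be the sets of indices with $a_j<u-\sqrt\beta$ and $a_j>u+\sqrt\beta$, respectively. Let $\mathcal N$ contain the remaining indices other than $i$.

For $j\in\mathcal N\cup\{i\}$ we have $Y_j\sim Y$, and $P_{jj}=O(\beta H_j)=o(V_j)$ by (3.11) and (3.12). With (3.14) and (3.15) we find $P_{jk}\leqslant o(V_j+V_k)$ for $j,k\notin\mathcal L$. Since $D_i<0$, (3.16) yields

$$\sum_{\mathcal N}\frac{H_j}{\ell_j^3}+\frac1Y\sum_{\mathcal R}w_jV_j+\frac\Lambda Y\leqslant1+o(1). \tag{3.18}$$

In particular $w_{\mathcal N}=O(\sqrt\beta)$, so that $\tau w=\tau w_{\mathcal L}+\tau w_{\mathcal R}+o(1)$.

Set $q_{\mathcal L}=\sum_{\mathcal L}\ell_j^{-3}$ and $q_{\mathcal R}=\sum_{\mathcal R}\ell_j^{-3}$. On $\mathcal R$ we have $H_j\sim H_+$ by (3.12), and $Y_j\sim Y+2\beta\ell_j$. Also $2\beta/Y\geqslant(\frac23-o(1))\tau$. Hence

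$$\frac1Y\sum_{\mathcal R}w_jV_j\geqslant(\tfrac23-o(1))H_+(q_{\mathcal R}+\tau w_{\mathcal R}). \tag{3.19}$$

On $\mathcal L$ we have $H_j\sim H_-$ and $Y_j\geqslant Y-2\beta\ell_j\geqslant0$. Also $(2\beta+r)/Y\sim\tau$. Hence, by (3.13) and (3.17),

$$\frac\Lambda Y\geqslant H_-\{(1-o(1))q_{\mathcal L}-(1+o(1))\tau w\}. \tag{3.20}$$

Moreover, $\ell_j\leqslant r$ on $\mathcal L$, and $\tau u=1-\beta^2/(\beta+u)^2\leqslant\frac34$. Thus

$$\tau w_{\mathcal L}\leqslant(\tfrac34+o(1))q_{\mathcal L}. \tag{3.21}$$

By (3.18)–(3.21), the numbers $q_{\mathcal L}$, $q_{\mathcal R}$ and $\tau w$ are bounded. Condition (3.9) therefore takes the form

$$\psi(\theta_i)+\sum_{\mathcal N}\psi(\theta_j)+\tfrac23s^3q\in\pi\mathbb Z,\qquad q=q_{\mathcal L}-q_{\mathcal R}-\tau w+o(1). \tag{3.22}$$

Now $\psi(\theta_i)=\frac23s^3H_-$ and $\pi-\psi(\theta_i)=\frac23s^3H_+$. The function $\Psi$ is subadditive, non-negative, and concave on $[0,\pi]$. Consequently

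$$\sum_{\mathcal N}\ell_j^{-3}\geqslant s^{-3}\,\Psi\big(\psi(\theta_i)+\tfrac23s^3q\big)\geqslant1-\frac{q_+}{H_+}-\frac{q_-}{H_-}, \tag{3.23}$$

where $q_+$ and $q_-$ are the positive and negative parts of $q$. Inserting (3.19)–(3.23) in (3.18), we obtain

$$\sum_{\mathcal N}\frac{H_j-1}{\ell_j^3}+H_-(q-o(1))_++\tfrac23H_+(-q-o(1))_+\leqslant\frac{q_+}{H_+}+\frac{q_-}{H_-}+o(1).$$

As $\frac23\cdot\frac{3\pi}4>1$, (3.13) forces $q\to0$. It follows that

$$\sum_{\mathcal N}\ell_j^{-3}\to1,\qquad\sum_{\mathcal N}(H_j-1)\ell_j^{-3}\to0, \tag{3.24}$$

and that the last two terms on the left of (3.18) tend to zero. By (3.19), (3.21) and (3.22), also $q_{\mathcal L}\to0$.

(3) *Exactly one other point remains.* By (3.24) there is a set $\mathcal J\subset\mathcal N$ on which $\theta_j-\theta_i\to0$ uniformly, and such that

$$\sum_{\mathcal J}\ell_j^{-3}\to1,\qquad\sum_{\mathcal N\setminus\mathcal J}H_j\ell_j^{-3}\to0.$$

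The distance from $\psi(\theta_j)$ to $\pi\mathbb Z$ is $O(s^3\ell_j^{-3})$. By (3.22), the distance from $\psi(\theta_i)+\sum_{\mathcal J}\psi(\theta_j)$ to $\pi\mathbb Z$ is thus $o(s^3)$.

Pass to a subsequence along which $\theta_i$ converges. If the limit were $0$ or $\pi$, that distance would be $(\frac43+o(1))s^3$. Hence the limit lies in $(0,\pi)$. Then $\ell_j=s/s_j\to1$ on $\mathcal J$, so $\mathcal J$ eventually consists of a single index $i'$. It follows that $2\psi(\theta_i)\to\pi$, i.e., $\theta_i$ and $\theta_{i'}$ tend to $\pi/2$.

In particular $H_c$ is now bounded, and

$$\varepsilon:=\frac1Y\sum_{j\neq i,i'}w_jV_j\to0.$$

By (3.11), $\ell_j\to\infty$ uniformly for $j\neq i,i'$, and $w=O(1+\beta\varepsilon)=o(\beta)$.

(4) *Expansion around this configuration.* Set $\alpha=\theta_i-\pi/2$, $\alpha'=\theta_{i'}-\pi/2$ and $\varrho=|\alpha|+|\alpha'|$. Since $\psi(\pi/2+\alpha)=\pi/2+2\alpha+O(\alpha^3)$, (3.9) gives

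$$\alpha+\alpha'=O(\varrho^3+\varepsilon+1/\beta).$$

Also $(\alpha-\alpha')^2\geqslant\varrho^2-\varrho|\alpha+\alpha'|$. Therefore

$$\begin{aligned}\frac{w_{i'}V_{i'}}{Y_i}&=\frac{\cos^3\alpha'}{\cos^3\alpha}\,H(\alpha-\alpha')\,\frac{Y_{i'}}{Y_i}\\&=1+\tfrac32(\alpha^2-\alpha'^2)+\tfrac3{10}(\alpha-\alpha')^2+O(\varrho^4+\varrho/\beta)\\&\geqslant1+\tfrac14\varrho^2-O(\varepsilon^2+\beta^{-2}).\end{aligned}$$

We apply (3.16) once more. This time $\mathcal L$ and $\mathcal R$ consist of all $j\neq i,i'$ with $a_j<u$ and $a_j>u$, respectively.

Between $a_i$ and $a_{i'}$ we have $P'=O(\varrho)$. Hence $P_{jk}$ and $R_k$ are $O(1+\beta\varrho)$ for $j,k\in\{i,i'\}$. Every other $P_{jk}$ in (3.16) is bounded above by a constant. This follows from (3.14) and (3.15) if both indices are in $\mathcal R$, and from the positive slope of the secant if only one is. Finally, $R_k\geqslant0$ on $\mathcal L$, and $R_k=O(1+\beta/\ell_k)=o(V_k)$ on $\mathcal R$.

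With $\Gamma=\sum_{\mathcal R}w_jV_j+\sum_{\mathcal L}w_j(V_j-2P_0)\geqslant0$, we conclude that

$$D_i\geqslant\tfrac14Y_i\varrho^2-O(1+\beta\varrho)-O(Y\varepsilon^2)+\tfrac12\Gamma+P_0w_{\mathcal L}^2/w.$$

The first two ter together are bounded below, as $Y_i$ is of order $\beta^2$. Further, $Y\varepsilon=\Gamma+2P_0w_{\mathcal L}$, so

$$Y\varepsilon^2\leqslant2\varepsilon\Gamma+\frac{8P_0w}Y\cdot\frac{P_0w_{\mathcal L}^2}w=o\Big(\Gamma+\frac{P_0w_{\mathcal L}^2}w\Big).$$

Thus $D_i$ is bounded below along the subsequence. This contradiction proves the lemma. ∎

By (3.4), $\sum ta_i\ell_i^{-2}\leqslant1$ and $\kappa\beta\leqslant1$. Lemmas 3.1 and 3.2 therefore show that (3.3) is at least $-\frac43C_0\kappa v$ at the limit point.

Now $\kappa v\leqslant\kappa\beta\leqslant1$. Moreover, $\kappa v^2\leqslant tp$ and $\nu t\kappa\leqslant(\kappa\beta)^2\leqslant1$, which give $\nu(\kappa v)^2\leqslant p$. Hence $n(\kappa v)^2\leqslant2p$, i.e., $\kappa v\leqslant\sqrt{2y}$. This is the required form of (2.7), and Theorem 3.1 is proved. ∎

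### A Note on the Error Term

The proof of Lemma 3.2 is indirect and gives no numerical value for $C$. We do not know whether Theorem 3.1 holds with $C=0$. This cannot be settled by a pointwise estimate of (3.3). For $p=2$ and $a_1=a_2>0$, formula (3.8) gives $D_1=D_2=-2$. Two coinciding eigenvalues are also the case in which the estimate of Section 2 holds with equality.
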